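\documentclass[aps,prl,reprint,10pt]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\braket}[2]{\langle{#1}|{#2}\rangle}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eref}[1]{Eq.~\eqref{#1}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Limits on Fidelity Estimation from Adaptive Measurements of Disjoint Blocks of Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many qubits must be measured jointly to estimate the fidelity with an arbitrary pure state of $n$ qubits. Copies are measured one at a time, in disjoint blocks of at most $k$ qubits. Both the blocks and the measurements may be chosen adaptively, with full knowledge of the target. For additive error $\varepsilon\le10^{-3}$, we prove that some target requires superpolynomially many copies whenever $k\le n/\log^6 n$, whereas blocks of size $n/\log n$ suffice for every target. For $k\le n^{1-\gamma}$ with fixed $\gamma>0$, the worst-case cost is $\exp(\Omega((n/k)^{1/3}))$, and it is exactly $2^{\Theta(n/k)}/\varepsilon^2$ when $\varepsilon\le e^{-n/k}$. A superpolynomial bound also holds for all adaptive single-copy circuits whose connected components contain at most a small multiple of $n^{1/5}$ input qubits.
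\end{abstract}

\maketitle

The standard figure of merit for a device that should prepare a pure state $\rho$ is the fidelity $F=\Tr(\rho\sigma)$ with the state $\sigma$ that it does prepare. Flammia and Liu~\cite{FL}, and independently da Silva, Landon-Cardinal and Poulin~\cite{SLP}, showed how to estimate $F$ for any pure target without tomography and without entangling gates. Their method is efficient for special targets. In the worst case it uses a number of copies proportional to the dimension $d=2^n$. This is essentially optimal for two-outcome Pauli measurements~\cite{FOS}, although recording the outcome of each qubit makes the cost sublinear in $d$~\cite{ADLY}. At the other extreme, a random Clifford measurement on all $n$ qubits needs only a constant number of copies~\cite{HKP}.

Recent results suggest that a little more measurement power might close this gap. Single-qubit measurements can \emph{certify} almost every pure state efficiently~\cite{HPS}, and with adaptivity they can certify every pure state~\cite{GHO}. For almost all targets, certification tolerates a constant infidelity, using one measurement on $O(\log n)$ qubits~\cite{CLSW} or even single-qubit measurements alone~\cite{CLS}. These tests distinguish high fidelity from low fidelity, but they do not determine $F$. One could hope that adaptive measurements on a few qubits at a time would estimate $F$ efficiently for every target.

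Here we show that this is impossible, even when ``a few'' means $n^{0.99}$. The experimenter may divide each copy into blocks in any way, choose each block after seeing earlier outcomes, and perform arbitrary operations within the blocks. An efficient method for all pure targets exists in this model only when a block can hold a $1/\mathrm{polylog}(n)$ fraction of the qubits. The closest published lower bound that we know of is due to Gupta, He and O'Donnell~\cite{GHO}. It is exponential, but it requires all but a small fraction of the qubits of each copy to be measured individually and nonadaptively.

Our hard target is a superposition of the vacuum and a dilute gas of excitations with random signs. A measurement that sees the coherence between these two branches must be nearly blind to an extra excitation inserted in both. We use such insertions to imitate the coherence, with coefficients obtained by polynomial extrapolation. The coefficients are a variant of the dual polynomial for the OR function~\cite{NS,Spalek}. The use of analyticity is borrowed from population recovery, where the same exponent $1/3$ appears~\cite{DOS,PSW}, and our treatment of the random signs builds on the net argument of Ref.~\cite{GFE}.

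\paragraph{Block measurements.}
We describe a measurement of one copy by a finite rooted tree whose leaves are the outcomes. Each node $u$ carries an operator $E_u\ge0$ and is reached with probability $\Tr(E_u\sigma)$. The root carries the identity, and the operators of the children of $u$ sum to $E_u$.

In a \emph{$k$-block measurement}, each node also has a list of disjoint \emph{open blocks} of at most $k$ qubits. The list is empty at the root. The operator $E_u$ is a tensor product of positive semidefinite operators on the open blocks, with the identity on the remaining qubits. A step either opens one new block, leaving $E_u$ unchanged, or keeps the list and splits $E_u$ into any operators of this form.

This model includes every adaptive sequence of measurements on disjoint sets of at most $k$ qubits. It also allows weak measurements, repeated visits to a block, ancillas within a block, and arbitrary separable measurements across the open blocks. Two blocks cannot be merged once they are open; we lift that restriction later.

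A protocol measures $m$ copies of $\sigma$ in turn. Each measurement may depend on $\rho$, on random bits, and on all earlier outcomes. For every $\sigma$, the output must be within $\varepsilon$ of $F$ with probability at least $2/3$. Let $m(n,k,\varepsilon)$ be the number of copies needed for the worst pure target $\rho$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{thm-main}
Let $0<\varepsilon\le10^{-3}$.

(i) If $n$ is sufficiently large and $k\le n/\log^6n$, then $m(n,k,\varepsilon)\ge n^{c\log\log n}/\varepsilon^2$.

(ii) For each $\gamma>0$ there are $c_\gamma,n_\gamma>0$ such that, for $n\ge n_\gamma$ and $k\le n^{1-\gamma}$, we have $m(n,k,\varepsilon)\ge e^{c_\gamma s}/\varepsilon^2$ with
\begin{equation}
s=\min\Bigl\{\frac nk,\ \Bigl(\frac nk\Bigr)^{1/3}\log^{2/3}\frac1\varepsilon\Bigr\}.
\end{equation}
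\end{theorem}

For comparison, applying the method of Ref.~\cite{HKP} to each block of a fixed partition gives~\cite{appendix}
\begin{equation}\label{eqn-upper}
m(n,k,\varepsilon)=O\bigl(3^{n/k}/\varepsilon^2\bigr).
\end{equation}
So the smallest block size that gives polynomial cost for all targets lies between $n/\log^6n$ and $n/\log n$. In the range of part (ii), the two bounds match when $\varepsilon\le e^{-n/k}$:
\begin{equation}
m(n,k,\varepsilon)=2^{\Theta(n/k)}/\varepsilon^2 .
\end{equation}
At this precision, adaptivity and knowledge of the target can change only the constant in the worst-case exponent.

The freedom to choose the blocks is the main difficulty. If the partition were fixed in advance, one could place a single active qubit in each block and reduce to the case $k=1$. An experimenter who chooses the blocks would put the active qubits together. Our target must therefore defeat all partitions at once.

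\paragraph{Hidden operators.}
Define the \emph{visibility} of an operator $K$ to be the supremum of $\sum_v\abs{\Tr(E_vK)}$ over all allowed measurements, where $v$ runs over the leaves. We need an operator with small visibility, moderate trace norm, and one large matrix element~\cite{appendix}.

\begin{lemma}\label{lem-two}
Suppose that $\norm{K}_1\le M$ with $M\ge1$, that $\abs{\bra{\psi}K\ket{\phi}}\ge1/2$ for unit vectors $\ket\psi$ and $\ket\phi$, and that $K$ has visibility at most $\eta\le1/8$. Then some pure target in the span of $\ket\psi$ and $\ket\phi$ requires at least $c/(M\eta\varepsilon^2)$ copies, for every $\varepsilon\le1/(40M)$.
\end{lemma}

Refining a measurement cannot decrease the sum that defines the visibility. We therefore assume that at every leaf the blocks cover all the qubits and each tensor factor has rank one.

\paragraph{The hard state.}
For a set $S$ of qubits, let $\ket S$ be the basis state with ones on $S$. Fix a small density $q>0$ and signs $\xi_S=\pm1$, and put
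\begin{equation}
\ket\psi=\sum_S\xi_S\sqrt{p(S)}\,\ket S,\qquad p(S)=\frac{q^{\abs S}}{(1+q)^n}.
\end{equation}
The target will be a superposition of $\ket\psi$ and the vacuum $\ket\emptyset$. For complex $\zeta$, we insert excitations on both sides of the coherence $\ket\psi\bra\emptyset$:
\begin{equation}\label{eqn-K}
\begin{split}
K_\zeta&=e^{-nq\zeta}\sum_T(q\zeta)^{\abs T}\ket{\psi_T}\bra T,\\
\ket{\psi_T}&=\sum_{S:\,S\cap T=\emptyset}\xi_S\sqrt{p(S)}\,\ket{S\cup T}.
\end{split}
\end{equation}
Each $\ket{\psi_T}$ has norm at most 1, and $1+q\zeta\le e^{q\zeta}$ for real $\zeta$. Hence, for $\zeta\ge0$,
\begin{equation}\label{eqn-Kprops}
\norm{K_\zeta}_1\le1,\qquad \bra\psi K_\zeta\ket\emptyset=e^{-nq\zeta}.
\end{equation}
Thus a few insertions remove the contribution to the fidelity. We will see that the measurement statistics change much more slowly.

To separate out the signs, let $E$ act on a set $B$ of qubits, and define a vector indexed by the subsets $S\subseteq B$:
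\begin{equation}\label{eqn-g}
g_E(S)=q^{\abs S/2}\sum_{T\subseteq B\setminus S}(q\zeta)^{\abs T}\bra TE\ket{S\cup T}.
\end{equation}
It satisfies $g_{E\otimes E'}=g_E\otimes g_{E'}$. For a leaf $v$, let
\begin{equation}\label{eqn-h}
h_v(\zeta)=e^{-nq\zeta}(1+q)^{-n/2}\,g_{E_v}.
\end{equation}
Then $\Tr(E_vK_\zeta)=\xi\cdot h_v(\zeta)$, where $\xi\cdot h=\sum_S\xi_Sh(S)$. For random signs, the root mean square of this number is the Euclidean norm $\norm{h_v(\zeta)}$. We bound these norms first and return to the signs afterwards.

\paragraph{Example: a single qubit.}
For a measurement in the $\sigma_x$ basis, the two values of $\norm{g_E}$ sum to
\begin{equation}
\sqrt{\abs{1+q\zeta}^2+q}=1+\bigl(\tfrac12+\re\zeta\bigr)q+O(q^2).
\end{equation}
The prefactor in \eref{eqn-h} cancels the term of order $q$. For the $\sigma_z$ basis the sum is $1+\abs\zeta q$, which is smaller when $\abs\zeta\le1/8$. This basis detects the inserted excitations, but it loses more by destroying the coherence. No measurement on a larger block does better to first order, provided the block is usually empty~\cite{appendix}.

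\begin{lemma}\label{lem-growth}
If $kq\le1/4$, every $k$-block measurement satisfies
\begin{equation}
\sum_v\norm{h_v(\zeta)}\le e^{2nkq^2}\qquad\text{for }\abs\zeta\le1/8 .
\end{equation}
\end{lemma}

The exponent is of the order of the expected number of pairs of excitations that share a block. This can be far smaller than the number of excitations, which is about $nq$.

\paragraph{Cancelling the signal.}
An analytic function that is bounded on a disk is close to a polynomial on a smaller disk, and polynomials can be extrapolated exactly. We use the following weights~\cite{appendix}.

\begin{lemma}\label{lem-weights}
Let $D$ be an integer, let $1\le\tau\le D$, and put $y_j=4(\tau^2+j^2)/\tau$ for $0\le j\le D$. There are real numbers $w_j$ with $\sum_j\abs{w_j}\le\cosh\pi\tau$ such that $P(0)=\sum_jw_jP(y_j)$ for every polynomial $P$ of degree at most $D$.
\end{lemma}

Given a radius $\delta$, which is $1/8$ for block measurements, set
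\begin{equation}\label{eqn-choice}
q=\frac{16D^2}{\delta\tau n},\quad \zeta_j=\frac{y_j}{nq},\quad K=K_0-\sum_jw_jK_{\zeta_j}.
\end{equation}
Then $0<\zeta_j\le\delta/2$. By \eref{eqn-Kprops},
\begin{equation}\label{eqn-Kfinal}
\begin{split}
\norm K_1&\le1+\cosh\pi\tau\le M:=e^{\pi\tau},\\
\bra\psi K\ket\emptyset&\ge1-e^{-4\tau}\cosh\pi\tau\ge1/2 .
\end{split}
\end{equation}

Suppose that $D$ is small enough that
\begin{equation}\label{eqn-disk}
\sum_v\norm{h_v(\zeta)}\le e^{D/10}\qquad\text{for }\abs\zeta\le\delta .
\end{equation}
The family $(h_v(\zeta))_v$ is an entire function of $\zeta$, and the left side of \eref{eqn-disk} is its norm. By Cauchy's estimate, its $l$th Taylor coefficient has norm at most $e^{D/10}\delta^{-l}$. For $\abs\zeta\le\delta/2$, it is therefore within $e^{D/10}2^{-D}$ of its Taylor polynomial of degree $D$. That polynomial cancels in the combination $\bar h_v=h_v(0)-\sum_jw_jh_v(\zeta_j)$, so
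\begin{equation}\label{eqn-small}
\sum_v\norm{\bar h_v}\le Me^{D/10}2^{-D}.
\end{equation}

\paragraph{Truncating crowded blocks.}
It remains to compare $\Tr(E_vK)=\xi\cdot\bar h_v$ with $\norm{\bar h_v}$. The experimenter knows the signs, and a measurement on a block has exponentially many parameters with which to exploit them. A direct union bound loses a factor $2^{k/2}$.

We avoid this loss by separating the sets $S$ that have at most $L$ elements in each block. On these sets there are few enough parameters for a union bound. The remaining sets contribute little, because earlier outcomes cannot steer many excitations into a block that has not yet been opened. The result is the following~\cite{appendix}.

\begin{lemma}\label{lem-visible}
Let $\delta=1/8$ and $1\le\tau\le D\le(\tau^2n/k)^{1/3}/70$, and suppose that $L=\lfloor D/(2\log n)\rfloor\ge1$. There is a choice of signs for which the visibility of $K$ under $k$-block measurements is at most $Cn^2ML^{-L/2}$.
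\end{lemma}

Combining this with Lemma~\ref{lem-two} gives
\begin{equation}\label{eqn-master}
m(n,k,\varepsilon)\ge\frac{c\,L^{L/2}}{n^2e^{2\pi\tau}\varepsilon^2},
\end{equation}
provided that $\varepsilon\le e^{-\pi\tau}/40$ and the visibility is at most $1/8$. Theorem~\ref{thm-main} follows by choosing $\tau$ and $D$~\cite{appendix}.

\paragraph{Comparison with certification and data hiding.}
Every pure state, including ours, can be certified from $O(n/\varepsilon)$ copies by adaptive single-qubit measurements~\cite{GHO}. Theorem~\ref{thm-main} therefore separates certification from estimation, even when the estimator may use far larger blocks. The difficulty is also present for good devices. Mixing the two hard lab states with $90\%$ of the target cannot make them easier to distinguish. So estimation to error $\varepsilon/10$ is at least as hard under the promise that $F\ge0.9$.

Our construction is also a form of multipartite data hiding~\cite{DLT,EW}. Two orthogonal pure states can always be distinguished locally~\cite{WSHV}. With a fixed number of parties, any two states at constant Hilbert-Schmidt distance can be distinguished locally with constant bias~\cite{LW}. For $\varepsilon=10^{-3}$ and $k\le n^{1-\gamma}$, the two states built in Lemma~\ref{lem-two} are at constant distance even in operator norm. Yet every $k$-block measurement distinguishes them with bias at most $\exp(-\Omega((n/k)^{1/3}))$.

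\paragraph{Extension to adaptive circuits.}
An experimenter might first locate the excitations roughly, using weak measurements, and only then decide which qubits to bring together. To allow this, define a \emph{$k$-cluster measurement} as follows. Each node of the tree has a partition of the qubits into clusters of size at most $k$, and $E_u$ is a product over the clusters. At the root every cluster is a single qubit. A step either merges two clusters, leaving $E_u$ unchanged, or splits the factor on one cluster into positive semidefinite parts.

This covers every circuit with ancillas, intermediate measurements and classical feedback in which, on each run, every connected component of the graph of gates contains at most $k$ input qubits. The depth and the number of gates are unrestricted.

\begin{theorem}\label{thm-cluster}
Let $0<\varepsilon\le10^{-3}$, let $n$ be sufficiently large, and let $k\le cn^{1/5}$. With $k$-cluster measurements, some pure target requires at least $\varepsilon^{-2}\exp\bigl(c(n/k^2)^{1/3}\bigr)$ copies.
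\end{theorem}

The proof uses the same operators $K_\zeta$ on a smaller disk. It replaces Lemma~\ref{lem-growth} by a potential function which shows that locating excitations costs more coherence than merging them can recover~\cite{appendix}. Some restriction on connectivity is necessary. Two staggered layers of blocks of logarithmic size, which connect all the qubits, already give fidelity estimation from $O(1/\varepsilon^2)$ copies~\cite{SHH}.

\paragraph{Outlook.}
Direct fidelity estimation applies to every pure state and uses only local measurements. Our results show that a single-copy method with both features cannot also be efficient, even under a very generous notion of locality. An efficient single-copy method must restrict the target, assume something about the noise, or connect polynomially many qubits coherently.

Several questions remain. At constant error we do not know the true exponent, which lies between $(n/k)^{1/3}$ and $n/k$ for $k\le n^{1-\gamma}$. We do not know how far Theorem~\ref{thm-cluster} extends beyond $k=cn^{1/5}$. Our bounds are asymptotic, with constants far too weak for present experiments, and they do not cover joint measurements on several copies. Finally, our signs are chosen at random, and it would be useful to have an explicit target with the same properties.

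\begin{thebibliography}{99}
\bibitem{appendix} The proof is given in the appendices.
\end{thebibliography}

\clearpage
\appendix

\section{Bounding the Number of Copies}

\textit{Proof of Lemma~\ref{lem-two}.} Write $K=H_1+iH_2$ with $H_1$ and $H_2$ Hermitian. Both have trace norm at most $M$ and visibility at most $\eta$. The compression of $K$ to the span of $\ket\psi$ and $\ket\phi$ has operator norm at least $1/2$. So there are an index $a$ and a pure state $\rho$ in this span with $\abs{\Tr(\rho H_a)}\ge1/4$.

The trivial measurement shows that $\abs{\Tr H_a}\le\eta$. The traceless operator $H=H_a-(\Tr H_a)I/d$ therefore has $\norm H_1\le2M$, visibility at most $2\eta$, and $\abs{\Tr(\rho H)}\ge1/8$. Define
\begin{equation}
\sigma_\pm=\frac{\abs H}{\norm H_1}\pm10\varepsilon H .
\end{equation}
For $\varepsilon\le1/(40M)$ we have $\sigma_\pm\ge\abs H/(4M)$, so these are states. Their fidelities with $\rho$ differ by at least $2.5\,\varepsilon$.

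Let $P_\pm$ be their outcome distributions under an allowed measurement. Since $P_-(v)\ge\abs{\Tr(E_vH)}/(4M)$, the relative entropy of $P_+$ with respect to $P_-$ is at most
\begin{equation}
\begin{split}
\sum_v\frac{(P_+(v)-P_-(v))^2}{P_-(v)}&\le1600M\varepsilon^2\sum_v\abs{\Tr(E_vH)}\\
&\le3200M\eta\varepsilon^2 .
\end{split}
\end{equation}
By the chain rule, the relative entropy between the two distributions of the full record is at most $m$ times this. A successful protocol makes their total variation distance at least $1/3$, so their relative entropy is at least $2/9$ by Pinsker's inequality. Hence $m\ge1/(14400M\eta\varepsilon^2)$. \hfill$\square$

\textit{Proof of \eref{eqn-upper}.} This is the calculation of Ref.~\cite{HKP}, applied to each of $\lceil n/k\rceil$ blocks. Measure each block $B$, of dimension $d_B$, in an independent random stabilizer basis, and let $x_B$ be the projector onto the outcome. Use the estimator
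\begin{equation}
X=\Tr\Bigl[\rho\bigotimes_B\bigl((d_B+1)x_B-I\bigr)\Bigr].
\end{equation}
Stabilizer states form a 3-design~\cite{KG}. It follows that $\EE X=F$ and $\EE X^2=\Tr[(\sigma\otimes\rho\otimes\rho)\bigotimes_BO_B]$, where $O_B$ is a linear combination of the six permutations of three copies of $B$. Three of its coefficients equal $(d_B+1)/(d_B+2)$, and three equal $-1/(d_B+2)$. Thus $O_B$ has operator norm at most 3, and $\EE X^2\le3^{\lceil n/k\rceil}$. Chebyshev's inequality gives the claim. \hfill$\square$

\section{Measurements on a Dilute Block}

For $E\ge0$ acting on a set of $b$ qubits, define
\begin{equation}
G_E(t)=\sum_la_lt^l,\qquad a_l=q^l\sum_{\abs S=l}\bra SE\ket S\ge0 .
\end{equation}
This polynomial is linear in $E$ and multiplicative under tensor products. We drop the subscript when $E$ is clear. Both theorems rest on the following inequality: if $E$ has rank one and $\abs\zeta\le\delta$, then
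\begin{equation}\label{eqn-key}
\norm{g_E}^2\le\abs{G(\zeta)}^2+G(\delta)\bigl[G(1+\delta)-G(\delta)\bigr].
\end{equation}
To prove it, write $E=\ket x\bra x$ and $z_S=q^{\abs S/2}\braket Sx$. Then
\begin{equation}
g_E(S)=\sum_{T:\,T\cap S=\emptyset}\zeta^{\abs T}z_T\,\overline{z_{S\cup T}},
\end{equation}
so $g_E(\emptyset)=G(\zeta)$. By the Cauchy-Schwarz inequality,
\begin{equation}
\abs{g_E(S)}^2\le G(\delta)\sum_{T:\,T\cap S=\emptyset}\delta^{\abs T}\abs{z_{S\cup T}}^2 .
\end{equation}
When we sum over $S\ne\emptyset$, each $\abs{z_U}^2$ receives the weight $\sum_{T\subsetneq U}\delta^{\abs T}=(1+\delta)^{\abs U}-\delta^{\abs U}$. This gives \eref{eqn-key}.

\textit{Proof of Lemma~\ref{lem-growth}.} Take $\delta=1/8$ and put
\begin{equation}
\alpha=\tfrac12+\re\zeta\ge\tfrac38,\qquad W=\sum_{l\ge2}(9/8)^la_l .
\end{equation}
Then $G(1+\delta)-G(\delta)\le a_1+W$, and
\begin{equation}
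\begin{split}
G(\delta)&\le a_0+a_1/8+W/81,\\
\abs{G(\zeta)}&\le\abs{a_0+\zeta a_1}+W/81 .
\end{split}
\end{equation}
Substituting in \eref{eqn-key} and expanding, we find
\begin{equation}
\begin{split}
\norm{g_E}^2&\le a_0^2+2\alpha a_0a_1+\tfrac9{64}a_1^2\\
&\qquad+2a_0W+\tfrac34a_1W+W^2\\
&\le(a_0+\alpha a_1+W)^2 .
\end{split}
\end{equation}
In other words, $\norm{g_E}\le\Tr(E\lambda_B)$ for rank-one $E$ on a block $B$. Here $\lambda_B$ is diagonal, and its entry at $S$ is $1$, $\alpha q$ or $(9q/8)^{\abs S}$ according as $\abs S=0$, $\abs S=1$ or $\abs S\ge2$. With $b=\abs B$ and $bq\le1/4$,
\begin{equation}
\Tr\lambda_B\le1+\alpha bq+(bq)^2\le e^{\alpha bq+bkq^2}.
\end{equation}
The prefactor in \eref{eqn-h} has modulus at most $e^{-\alpha nq+nq^2/4}$. Let $\hat\lambda_B=\lambda_B/\Tr\lambda_B$, and write $E_{v,B}$ for the factor of $E_v$ on $B$. Every leaf then satisfies
\begin{equation}
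\norm{h_v(\zeta)}\le e^{2nkq^2}\prod_B\Tr(E_{v,B}\hat\lambda_B).
\end{equation}

Give each node $u$ the weight $\prod_B\Tr(E_{u,B}\hat\lambda_B)$, with the product taken over its open blocks. The root has weight 1. Opening a block leaves the weight unchanged, because $\Tr\hat\lambda_B=1$. At any other step, the weights of the children sum to that of the parent, by linearity. So the weights of the leaves sum to 1, which proves the lemma. \hfill$\square$

\section{The Extrapolation Weights}

\textit{Proof of Lemma~\ref{lem-weights}.} Lagrange interpolation gives
\begin{equation}
w_j=\prod_{0\le l\le D,\ l\ne j}\frac{\tau^2+l^2}{l^2-j^2}.
\end{equation}
The product of the denominators has modulus $(D!)^2$ for $j=0$. For $j\ge1$ it has modulus $(D-j)!(D+j)!/2\ge(D!)^2/2$. The product of the numerators is
\begin{equation}
\frac{(D!)^2\tau^2}{\tau^2+j^2}\prod_{l=1}^D\Bigl(1+\frac{\tau^2}{l^2}\Bigr)
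\le\frac{(D!)^2\tau^2}{\tau^2+j^2}\,\frac{\sinh\pi\tau}{\pi\tau}.
\end{equation}
Since $\sum_{j\in\mathbb Z}\tau^2/(\tau^2+j^2)=\pi\tau\coth\pi\tau$, we obtain $\sum_j\abs{w_j}\le\cosh\pi\tau$. \hfill$\square$

\section{Choosing the Signs}

Fix an integer $L\ge1$ and let $d_L=\sum_{l\le L}\binom kl$. Consider a list of disjoint blocks of size at most $k$, with union $A$. A set is \emph{light} if it has at most $L$ elements in each block. A \emph{light product vector} is a vector indexed by the subsets of $A$ that is a tensor product over the blocks and is supported on light sets. For any set $A$ of qubits, write $p_A(S)=q^{\abs S}/(1+q)^{\abs A}$.

\begin{lemma}\label{lem-signs}
Let $q\le1$. There are signs $\xi_S$ with both of the following properties.

(a) For every partition into blocks of size at most $k$, and any $n$ or fewer light product vectors $g_j$ for that partition,
\begin{equation}
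\Bigl|\xi\cdot\sum_jg_j\Bigr|\le\Gamma\Bigl(\Bigl\|\sum_jg_j\Bigr\|+2^{-n}\sum_j\norm{g_j}\Bigr),
\end{equation}
where $\Gamma=Cn^{3/2}\sqrt{d_L}$.

(b) For every list of blocks with union $A$, every light product vector $g$ for that list, and every further block $B\subseteq A^c$ of size at most $k$,
\begin{equation}\label{eqn-b}
\sum_{\substack{R\subseteq A^c\\ \abs{R\cap B}>L}}p_{A^c}(R)\Bigl|\sum_{S\subseteq A}\xi_{S\cup R}\,g(S)\Bigr|^2\le\beta\norm g^2,
\end{equation}
where $\beta=C(n^2d_{L+1}q^{L+1}+4^{-n})$.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. We use the standard subgaussian bound
\begin{equation}\label{eqn-subg}
\EE\exp\bigl(\abs{\xi\cdot g}^2/4\bigr)\le2\qquad\text{for }\norm g\le1 .
\end{equation}

There are at most $(n+1)^n$ lists of blocks. A light product vector of norm at most 1 can be written with each factor in the unit ball of a complex space of dimension at most $d_L$. Such a ball has an $(8^{-n}/n)$-net of size at most $(3n8^n)^{2d_L}$. Taking tensor products gives, for each list, an $8^{-n}$-net of its light product vectors of norm at most 1. These nets have at most $e^\Lambda$ elements in total, where $\Lambda=Cn^2d_L$.

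For (a), apply \eref{eqn-subg}, Markov's inequality, and a union bound over at most $e^{n\Lambda}$ tuples. With probability at least $3/4$, every sum $g'$ of $n$ net vectors for a common partition satisfies $\abs{\xi\cdot g'}\le\Gamma\norm{g'}$. Given the vectors $g_j$, pad the list with zeros and rescale so that $\sum_j\norm{g_j}=1$. Their sum $g$ is then within $n8^{-n}$ of some such $g'$. Since $\norm\xi=2^{n/2}$,
\begin{equation}
\abs{\xi\cdot g}\le\Gamma\norm g+(\Gamma+2^{n/2})n8^{-n}\le\Gamma(\norm g+2^{-n}).
\end{equation}

For (b), fix $B$ and a net vector $g$, and let $X_R$ be the inner sum in \eref{eqn-b}. These variables are independent, because they involve disjoint sets of signs. Each weight $p_R=p_{A^c}(R)$ in the sum is at most $p_*=q^{L+1}$. By a union bound over the $(L+1)$-element subsets of $B$, the total weight $P$ is at most $d_{L+1}p_*$. Jensen's inequality and \eref{eqn-subg} give
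\begin{equation}
\EE\exp\Bigl(\sum_R\frac{p_R\abs{X_R}^2}{4p_*}\Bigr)\le2^{P/p_*}.
\end{equation}
Hence $\sum_Rp_R\abs{X_R}^2\le4P+4p_*t$, except with probability $e^{-t}$. Take $t=\Lambda+n+2$. With probability at least $3/4$, this bound holds for all net vectors and all $B$. The square root of the left side of \eref{eqn-b} is a seminorm in $g$, bounded by $2^{n/2}\norm g$. Passing from the net to a general unit vector therefore adds at most $2^{-n}$ to it. This proves (b), and both properties hold together with probability at least $1/2$.
\end{proof}

\section{Truncating Crowded Blocks}

\textit{Proof of Lemma~\ref{lem-visible}.} Here $q=128D^2/(\tau n)$. The assumptions $\tau\le D$ and $kD^3\le\tau^2n/70^3$ imply
\begin{equation}
kq\le\tfrac14,\quad 2nkq^2\le\frac D{10},\quad D+2\le n,\quad k<n .
\end{equation}
So Lemma~\ref{lem-growth} gives \eref{eqn-disk}, and hence \eref{eqn-small}. Take the signs from Lemma~\ref{lem-signs} and fix a $k$-block measurement. At each leaf $v$, split the sum $\Tr(E_vK)=\xi\cdot\bar h_v$ according to whether $S$ is light for the blocks of $v$.

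\textit{Light sets.} The restriction of $\bar h_v$ to light sets is a sum of $D+2$ light product vectors, and restriction cannot increase a norm. By part (a) of Lemma~\ref{lem-signs} and Eqs.~\eqref{eqn-disk} and \eqref{eqn-small}, the light sets contribute at most
\begin{equation}\label{eqn-light}
\Gamma Me^{D/10}(2^{-D}+2^{-n})
\end{equation}
to $\sum_v\abs{\Tr(E_vK)}$. Since $d_L\le(k+1)^L\le n^L\le e^{D/2}$, this is at most $Cn^{3/2}Me^{-D/3}$.

\textit{Other sets.} If $L\ge k$ there are none, so assume $L<k$. Let $\mathcal O$ be the set of nodes at which a new block is opened. For $u\in\mathcal O$, let $A$ be the union of the earlier blocks and $B$ the new block. Let $\ket{\psi_{T,u}}$ be the part of $\ket{\psi_T}$ in which $S$ is light for the earlier blocks and $\abs{S\cap B}>L$. A set that is not light at a leaf $v$ has this property for exactly one $u\in\mathcal O$ on the path to $v$.

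For $\zeta\ge0$, the coefficients of $\ket{\psi_T}\bra T$ in \eref{eqn-K} are nonnegative and sum to at most 1. The sets that are not light therefore contribute at most $M\max_TZ_T$, where
\begin{equation}
Z_T=\sum_{u\in\mathcal O}\ \sum_{v\text{ below }u}\abs{\bra TE_v\ket{\psi_{T,u}}}.
\end{equation}
The operators of the leaves below $u$ sum to $E_u$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eqn-Z}
Z_T^2\le\sum_{u\in\mathcal O}\bra TE_u\ket T\ \sum_{u\in\mathcal O}\bra{\psi_{T,u}}E_u\ket{\psi_{T,u}}.
\end{equation}

Now $E_u$ is a sum of operators $\ket x\bra x\otimes I$, where $\ket x$ is a product vector over the blocks in $A$. For each of them, define the light product vector
\begin{equation}
g(S)=\sqrt{p_A(S)}\,\braket x{S\cup(T\cap A)}
\end{equation}
on light sets $S\subseteq A\setminus T$, with $g(S)=0$ otherwise. The expectation of $\ket x\bra x\otimes I$ in $\ket{\psi_{T,u}}$ is the left side of \eref{eqn-b}, restricted to sets $R$ disjoint from $T$. It is therefore at most $\beta\norm g^2$.

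Let $\omega_T$ be the product state that equals $\ket1\bra1$ on each qubit of $T$ and $\mathrm{diag}(1,q)/(1+q)$ on every other qubit. Then $\norm g^2\le\Tr[(\ket x\bra x\otimes I)\omega_T]$. Summing over $x$ gives
\begin{equation}
\bra{\psi_{T,u}}E_u\ket{\psi_{T,u}}\le\beta\Tr(E_u\omega_T).
\end{equation}
For any state $\omega$, the sum $\sum_{u\in\mathcal O}\Tr(E_u\omega)$ is the expected number of blocks opened, which is at most $n$. So \eref{eqn-Z} gives $Z_T\le n\sqrt\beta$.

Finally, $d_{L+1}\le(ek/(L+1))^{L+1}$ and $ekq\le1$, so $d_{L+1}q^{L+1}\le L^{-L}$. Also $L^{-L}\ge n^{-L}\ge e^{-D/2}\ge4^{-n}$. Thus $\beta\le Cn^2L^{-L}$, and both contributions are at most $Cn^2ML^{-L/2}$. \hfill$\square$

\section{Lower Bound for Block Measurements}

\textit{Proof of Theorem~\ref{thm-main}.} In both parts we take $D=\lfloor(\tau^2n/k)^{1/3}/70\rfloor$.

For (i), take $\tau=1$, which is allowed because $10^{-3}<e^{-\pi}/40$. Then $D\ge\lfloor(\log^2n)/70\rfloor$, so $L=\Omega(\log n)$ and $L^{L/2}=n^{\Omega(\log\log n)}$. For large $n$ the visibility is below $1/8$, and \eref{eqn-master} gives the claim.

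For (ii), take
\begin{equation}
\tau=\min\Bigl\{\frac1\pi\log\frac1{40\varepsilon},\ \frac{\theta n}k\Bigr\},
\end{equation}
where $\theta>0$ depends only on $\gamma$. For large $n$ we have $\tau\ge1$ and $D\ge\lfloor n^{\gamma/3}/70\rfloor$. Hence $L\ge n^{\gamma/4}$ and $L\ge D/(4\log n)$, so that
\begin{equation}
L^{L/2}\ge e^{\gamma D/32}.
\end{equation}
We also have $D\ge\theta^{-1/3}\tau/140$. Choose $\theta$ small enough that $\tau\le D$ and $2\pi\tau\le\gamma D/128$. For large $n$, the factors $Cn^2$ are at most $e^{\gamma D/128}$. The visibility is then below $1/8$, and \eref{eqn-master} gives $m(n,k,\varepsilon)\ge e^{\gamma D/64}/\varepsilon^2$.

For $\varepsilon\le10^{-3}$ we have $\log(1/(40\varepsilon))\ge0.4\log(1/\varepsilon)$. So $D$ is at least $s$ times a positive constant depending only on $\gamma$. \hfill$\square$

\section{Lower Bound for Adaptive Circuits}

Let $\delta=1/(2000k)$, fix $\zeta$ with $\abs\zeta\le\delta$, and put
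\begin{equation}
r=1+10\delta,\qquad \alpha=\frac{\frac12+\re\zeta-\delta}{r-\delta},\qquad \kappa=1-2\alpha .
\end{equation}
Then $0\le\kappa\le13\delta$ and
\begin{equation}\label{eqn-alpha}
(1-\alpha)\delta+\alpha r=\tfrac12+\re\zeta .
\end{equation}
Let $f(t)=\frac18\log\cosh t$. For a nonzero $E\ge0$ on $b\le k$ qubits, define
\begin{equation}
\ell=\log\frac{G_E(r)}{G_E(\delta)}\ge0,\qquad \Phi(E)=G_E(\delta)\,e^{\alpha\ell+bf(\ell/b)},
\end{equation}
and set $\Phi(0)=0$.

\begin{lemma}\label{lem-potential}
The function $\Phi$ has three properties.

(a) $\Phi(E)+\Phi(E')\le\Phi(E+E')$.

(b) $\Phi(E\otimes E')\le\Phi(E)\Phi(E')$.

(c) $\norm{g_E}\le\Phi(E)$ if $E$ has rank one.
\end{lemma}

\begin{proof}
(a) Let $\varphi(\ell)=\alpha\ell+bf(\ell/b)$. For $\ell\ge0$ we have $1/4\le\varphi'\le3/4$ and $\varphi''\le1/8$, so $\varphi''\le\varphi'(1-\varphi')$. This says that $t\mapsto e^{\varphi(\log t)}$ is concave for $t\ge1$. Hence $\Phi$ is a concave function of the pair $(G_E(\delta),G_E(r))$ and is homogeneous of degree one. Such a function is superadditive.

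(b) Under tensor products, $G$ is multiplicative, while $\ell$ and $b$ are additive. Convexity of $f$ gives
\begin{equation}
(b+b')f\Bigl(\frac{\ell+\ell'}{b+b'}\Bigr)\le bf(\ell/b)+b'f(\ell'/b').
\end{equation}

(c) Since $\log\cosh t\ge\min\{t^2,t\}/3$ for $t\ge0$,
\begin{equation}\label{eqn-Phi}
\Phi(E)^2\ge G(\delta)G(r)\exp\Bigl(-\kappa\ell+\frac{\ell\min\{\ell,1\}}{12k}\Bigr).
\end{equation}
If $\ell\ge1/2$, the exponent is nonnegative. Because $\abs{G(\zeta)}\le G(\delta)$, \eref{eqn-key} gives $\norm{g_E}^2\le G(\delta)G(1+\delta)\le\Phi(E)^2$.

Now suppose $\ell<1/2$. Put $W=\sum_{l\ge2}r^la_l$ and $X=ra_1+W$, so that $G(r)=a_0+X$ and $G(\delta)\le a_0+\delta X$. The inequality $G(r)<e^{1/2}G(\delta)$ forces $a_0>0$ and $X\le a_0$. Rescale $E$ so that $a_0=1$. Then
\begin{equation}
\begin{split}
\ell&\ge\log(1+X)-\delta X\ge X/2,\\
\ell&\le G(r)-G(\delta)\le Y:=(r-\delta)a_1+W\le X .
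\end{split}
\end{equation}
Using $G(\delta)G(r)\ge1+\delta a_1+X$ in \eref{eqn-Phi}, and then \eref{eqn-alpha}, we obtain
\begin{equation}\label{eqn-lower}
\begin{split}
\Phi(E)^2&\ge(1+\delta a_1+X)\Bigl(1-\kappa Y+\frac{X^2}{48k}\Bigr)\\
&\ge1+(1+2\re\zeta)a_1+(1-13\delta)W\\
&\qquad+\Bigl(\frac1{48k}-26\delta\Bigr)X^2 .
\end{split}
\end{equation}

In the other direction, $\abs{G(\zeta)}\le\abs{1+\zeta a_1}+\delta^2W$ and $G(\delta)\le1+\delta X$. Since $((1+\delta)/r)^2\le1-16\delta$, we also have $G(1+\delta)-G(\delta)\le a_1+(1-16\delta)W$. So \eref{eqn-key} gives
\begin{equation}
\norm{g_E}^2\le1+(1+2\re\zeta)a_1+(1-15\delta)W+2\delta X^2 .
\end{equation}
This is at most the right side of \eref{eqn-lower}, because $28\delta\le1/(48k)$.
\end{proof}

\textit{Proof of Theorem~\ref{thm-cluster}.} Give each node of a $k$-cluster measurement the weight $\prod_B\Phi(E_{u,B})$, with the product taken over its clusters. By parts (a) and (b) of Lemma~\ref{lem-potential}, the total weight of the children never exceeds that of the parent. As before, we may assume that all factors at the leaves have rank one. Part (c) then gives $\sum_v\norm{g_{E_v}}\le\Phi(I_2)^n$, where $I_2$ is the identity on one qubit.

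For $I_2$ we have $G(t)=1+qt$ and $\ell\le2q$. Using \eref{eqn-alpha} and $f(t)\le t^2/16$,
\begin{equation}
\Phi(I_2)\le\exp\bigl[(\tfrac12+\re\zeta)q+q^2/4\bigr].
\end{equation}
Multiplying by the prefactor in \eref{eqn-h} yields
\begin{equation}
\sum_v\norm{h_v(\zeta)}\le e^{nq^2/2}\qquad\text{for }\abs\zeta\le\delta .
\end{equation}

Take $\tau=1$ and $D=\lfloor(n/k^2)^{1/3}/2200\rfloor$ in \eref{eqn-choice}. Then $q=32000kD^2/n$ and $nq^2\le D/10$, so Eqs.~\eqref{eqn-disk} and \eqref{eqn-small} hold. Apply Lemma~\ref{lem-signs} with $L=k$, so that every set is light and $d_L=2^k$. If $k\le cn^{1/5}$ with $c$ small enough, then $k\le D/2$ and $d_L\le e^{D/2}$. The expression in \eref{eqn-light} now bounds the entire visibility, which is at most $Cn^{3/2}e^{-D/3}$. Since $D=\Omega(n^{1/5})$, Lemma~\ref{lem-two} and \eref{eqn-Kfinal} complete the proof. \hfill$\square$

\end{document}
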